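\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{sa}[theorem]{Standing Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ps}{\mathbb{P}^\ast}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Worst-Case Rates for Prediction\\ with the MMD Posterior Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
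The MMD posterior bootstrap is known to approach the best element of a misspecified model at rate $n^{-1/2}$. A single posterior draw cannot do better in the worst case. We determine how much is gained by averaging two or more draws, as the posterior predictive does. Consider i.i.d.\ data, a kernel bounded by one, bounded prior mass and exact optimisation. Over all kernels and all models with $N$ elements, the worst-case expected excess squared MMD has exact order $n^{-1}\min\{\log N,\sqrt{\log N\,\log(e+n/\log N)},\sqrt n\}$. We also find the exact worst-case order in terms of the Gaussian width of the model. For the Gaussian kernel on $\R^d$, with no restriction on the model or the data distribution, the worst case has order $1/n$ for every fixed $d$. Uniformly in $d$, it has order $\sqrt{\min\{d,n\}}/n$ up to one factor of $\log n$. All lower bounds are attained by Gaussian location models with finite parameter sets.
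\end{abstract}

\section{INTRODUCTION}

Simulators rarely reproduce the mechanism that generated the data, so guarantees for simulator-based inference are most useful when they do not require a correct model. The MMD posterior bootstrap of \citet{DKDB22} has such a guarantee. The algorithm reweights the $n$ observations with Dirichlet weights and fits the model by minimising the maximum mean discrepancy (MMD). For any bounded kernel, the expected MMD between a fitted model and the truth exceeds the best achievable value by $O(n^{-1/2})$. \citet{DOD25} obtained the same rate for the posterior predictive, on which they centre an ambiguity set for robust decisions.

This rate is natural for well-specified models, where it corresponds to a squared MMD of order $1/n$. Under misspecification, however, it bounds the excess squared MMD only by $O(n^{-1/2})$. The general bounds for minimum MMD estimators have the same feature \citep{BBDG19,CA22}. It is unavoidable for a method that reports a single parameter, because two distant parameters can fit the data almost equally well. A posterior predictive can hedge between such parameters, but it is not clear that Dirichlet weights make it hedge by the right amount.

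Existing work leaves this question open. Expansions of bootstrap predictives to order $1/n$ \citep{Fus05,Fus10,LWH18} concern the logarithmic score, a regular parametric model and a fixed truth. Procedures designed for aggregation attain the rate $(\log N)/n$ for $N$ candidates \citep{JRT08,Aud07,LM09}, but the posterior bootstrap is not one of these procedures. Predictively oriented posteriors compete with the stronger benchmark of the best mixture, with guarantees of order $n^{-1/2}\log n$ for kernel scores \citep{MCFK25,MSFK26}. Finally, the assumption-free stability theory of bagging \citep{SBW24} needs each observation to be left out with positive probability, which Dirichlet weights never do.

This paper gives upper and lower bounds on the expected excess squared MMD of the unmodified algorithm. For the Gaussian kernel in any fixed dimension, averaging just two draws improves the worst-case rate from $n^{-1/2}$ to $1/n$. The model need not be smooth, identifiable or finite-dimensional, and the data need no moments. The improvement has a limit: in dimension $d$ the error can be of order $\sqrt{\min\{d,n\}}/n$. For general bounded kernels we determine the worst-case rate up to universal constants, in terms of either the cardinality or the Gaussian width of the model. These statements are for exact optimisation and bounded prior mass; our upper bound also quantifies the effect of relaxing either.

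Section~\ref{sec:background} reviews the algorithm and the tools we borrow. Section~\ref{sec:method} explains the approach, and Section~\ref{sec:theory} states the rates. Section~\ref{sec:examples} presents the extremal example and the consequences for simulators. All proofs are in the appendix.

\section{BACKGROUND}\label{sec:background}

Let $\Ps$ be the data-generating distribution on a space $\X$, and let $\{\P_\theta:\theta\in\Theta\}$ be a model that need not contain it. For a bounded kernel $k$ with reproducing kernel Hilbert space $\Hk$, the mean embedding of $\P$ is $\mu_\P=\int k(x,\cdot)\,\P(dx)$, and $\MMD(\P,\Q)=\|\mu_\P-\mu_\Q\|$. We write $m_\theta=\mu_{\P_\theta}$.

\subsection{The MMD Posterior Bootstrap}

Fix a prior mass $\alpha\ge0$, a centring measure $\F$ and a truncation level $T$. Given observations $x_{1:n}$, one iteration of the posterior bootstrap \citep{LWH18,FLH19} samples $\tilde x_{1:T}$ independently from $\F$ and forms
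\begin{equation}\label{eq:P}
\P=\sum_{i=1}^n w_i\delta_{x_i}+\sum_{t=1}^T\tilde w_t\delta_{\tilde x_t},
\qquad (w_{1:n},\tilde w_{1:T})\sim\Dir\big(1,\dots,1,\tfrac\alpha T,\dots,\tfrac\alpha T\big).
\end{equation}
\citet{DKDB22} then return a minimiser $\theta^\ast(\P)$ of $\MMD^2(\P,\P_\theta)$. Their main experiments use $\alpha=0$, for which the second sum is absent and \eqref{eq:P} is the Bayesian bootstrap of \citet{Rub81}. For fixed $\alpha$, their Theorem~3 gives
\begin{equation}\label{eq:source}
\E\,\MMD(\Ps,\P_{\theta^\ast(\P)})\le\inf_{\theta}\MMD(\Ps,\P_\theta)+O(n^{-1/2}).
\end{equation}

\subsection{Aggregation and Smoothing}

\paragraph{Aggregation}
The squared error of an average equals the average squared error minus the spread of the terms. This identity underlies fast rates for aggregation, where it is also well known that selecting a single candidate is suboptimal \citep{JRT08,Aud07,LM09}. We use it in the same way. Our lower bound relies on cells missed by the sample, a device familiar from lower bounds for consistent learners \citep[e.g.][]{AO07}.

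\paragraph{Smoothing}
Lindeberg's replacement method applied to a soft maximum is standard \citep{Cha05}, as is the control of its third derivative by its second \citep[see][]{Bac10}. Smoothing by exponential or Gaussian noise is used in online learning and differential privacy \citep{KV05,AJLMT19}, and Gaussian width governs related bounds for private optimisation \citep{TTZ14}. The rate $\sqrt d/n$ also appears, up to logarithms, in the different problem of building kernel coresets \citep{PT20}. What we add to these tools is the comparison inequality described next.

\section{METHODOLOGY}\label{sec:method}

Let $\theta^{(1)},\dots,\theta^{(B)}$ be the outputs of $B$ iterations, which are independent given the data. We study the predictive distribution and its expected excess squared MMD,
\[
\bar\P_B=\frac1B\sum_{b=1}^B\P_{\theta^{(b)}},\qquad
\Rk_B=\E\,\MMD^2(\Ps,\bar\P_B)-\inf_\theta\MMD^2(\Ps,\P_\theta).
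\]
The expectation covers both the data and the algorithm. Equivalently, $\Rk_B$ is the excess risk under the kernel score, which is the loss that the algorithm optimises. We allow $B=\infty$, meaning the exact posterior predictive $\bar\P_\infty=\E[\P_{\theta^{(1)}}\mid x_{1:n}]$. In terms of the posterior spread $V=\E\,\MMD^2(\P_{\theta^{(1)}},\bar\P_\infty)$, conditional independence gives $\Rk_B=\Rk_\infty+V/B$, and hence
\begin{equation}\label{eq:ambiguity}
\Rk_B=\Rk_1-(1-1/B)V.
\end{equation}
A fast rate therefore follows if the posterior can only be inaccurate when it is also diffuse.

To establish this, let $\xi_i=k(x_i,\cdot)-\mu_{\Ps}$, let $W_{1:n}$ be independent standard exponential variables, and put
\[
S=\sum_{i=1}^n\xi_i,\qquad Z=\sum_{i=1}^nW_i\xi_i.
\]
The sum $S$ is the sampling noise, and $Z$ is essentially the noise seen by the optimiser. Jensen's inequality gives $\E\Psi(S)\le\E\Psi(Z)$ for convex $\Psi$. Since $Z$ has twice the covariance of $S$, one may hope for the stronger inequality
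\begin{equation}\label{eq:order}
\E\Psi\big(\tfrac{11}{10}S\big)\le\E\Psi(Z)+\Delta
\end{equation}
with a small defect $\Delta$. We show that \eqref{eq:order}, applied to the value function of the MMD minimisation, implies $\Rk_B\lesssim(1+\alpha+\Delta)/n$ for $B\ge2$. We then bound $\Delta$ by three different smoothings of $\Psi$.

\section{THEORY}\label{sec:theory}

We work under three assumptions. Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\begin{sa}
The kernel is measurable, $|k|\le1$, and $\Hk$ is separable.
\end{sa}
\begin{sa}
The observations $x_{1:n}$ are i.i.d.\ with law $\Ps$, and $n\ge2$.
\end{sa}
\begin{sa}\label{sa:opt}
The maps $\theta\mapsto\P_\theta$ and $\theta^\ast$ are measurable, and for some $\eta\ge0$ every $\P$ satisfies $\MMD^2(\P,\P_{\theta^\ast(\P)})\le\inf_\theta\MMD^2(\P,\P_\theta)+\eta$.
\end{sa}
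Exact optimisation corresponds to $\eta=0$, with any rule for breaking ties.

\subsection{Generalisation Error}

Our bound adapts to three measures of complexity, any of which may be infinite. The first is the cardinality $|\Theta|$. The second is the Gaussian width
\[
\omega=\sup_{\Theta'\subset\Theta\text{ finite}}\E\max_{\theta\in\Theta'}\langle g,m_\theta\rangle,
\]
where $g$ is a standard Gaussian vector in the span of $\{m_\theta:\theta\in\Theta'\}$. It enters through the increasing function
\[
\varphi_n(\omega)=\omega\sqrt{\log(e+n/\omega^2)},\qquad\varphi_n(0)=0.
\]
The third depends on the kernel alone. Let $\kappa(k)$ be the infimum of all $\kappa$ for which there are countably many measurable functions $a_r,b_r\ge0$ such that, for all $x,y\in\X$,
\begin{equation}\label{eq:kappa}
k(x,y)=\sum_ra_r(x)b_r(y),\qquad\sum_ra_r(x)\le1,\qquad\sum_rb_r(y)\le\kappa.
\end{equation}

\begin{theorem}\label{thm:upper}
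Let $\Gamma=\min\{40\log|\Theta|,\ 65\varphi_n(\omega),\ 20\kappa(k)+10,\ 2\sqrt n\}$. Then
\begin{equation}\label{eq:R1}
\Rk_1\le22\sqrt{\frac Vn}+\frac{88+88\alpha+20\Gamma}n+11\eta,
\end{equation}
and for every $2\le B\le\infty$,
\begin{equation}\label{eq:RB}
\Rk_B\le\frac{330+88\alpha+20\Gamma}n+11\eta.
\end{equation}
\end{theorem}

Inequality \eqref{eq:R1} says that, when $\Gamma$ is small, the $n^{-1/2}$ error of a single draw is proportional to the posterior standard deviation. By \eqref{eq:ambiguity}, averaging subtracts a multiple of the posterior variance, which removes this term. We have not optimised the constants.

\subsection{Sharp Rates}

The dependence on cardinality and on width is optimal, including the logarithms.

\begin{theorem}\label{thm:sharp}
Let $\eta=0$, $\alpha\le1$ and $2\le B\le\infty$. Take suprema over all data spaces, kernels, models, $\Ps$ and $\F$ satisfying the indicated constraint. For every integer $N\ge2$ and every $\bar\omega\ge1$,
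\begin{align}
\sup_{|\Theta|\le N}\Rk_B&\asymp\frac1n\min\Big\{\log N,\ \sqrt{\log N\,\log\big(e+\tfrac n{\log N}\big)},\ \sqrt n\Big\},\label{eq:sharpN}\\
\sup_{\omega\le\bar\omega}\Rk_B&\asymp\frac1n\min\Big\{\bar\omega\sqrt{\log\big(e+\tfrac n{\bar\omega^2}\big)},\ \sqrt n\Big\}.\label{eq:sharpw}
\end{align}
Both lower bounds are attained by the Gaussian kernel and a Gaussian location model on $\R^{2n+1}$ with a finite parameter set.
\end{theorem}

There are three regimes in \eqref{eq:sharpN}. For $N\le n$ the rate is the familiar $(\log N)/n$. For $n\le N\le e^n$ it is given by the middle term, which grows only like $\sqrt{\log N}$. Beyond $e^n$ it saturates at $n^{-1/2}$.

For the Gaussian kernel, the complexity of the model can be replaced by the dimension of the data.

\begin{theorem}\label{thm:gauss}
Let $k(x,y)=\exp(-\|x-y\|^2/(2l^2))$ on $\R^d$, for any $l>0$. Then Theorem~\ref{thm:upper} holds for every model and every $\Ps$ with $\Gamma=C\min\{210^d,\sqrt d\log n,\sqrt n\}$. If $\eta=0$, $\alpha\le1$ and $2\le B\le\infty$, the supremum over all models, $\Ps$ and $\F$ satisfies
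\[
c\,\frac{\min\{\sqrt d,\sqrt n\}}n\le\sup\Rk_B\le C\,\frac{\min\{210^d,\ \sqrt d\log n,\ \sqrt n\}}n.
\]
\end{theorem}

The worst-case order is thus exactly $1/n$ in each fixed dimension. Uniformly in $d$, the two bounds differ by at most a factor of order $\log n$.

\subsection{Robustness to Outliers}

The fast rate carries over to the unsquared MMD and to Huber's contamination model.

\begin{corollary}\label{cor:huber}
Let $\Ps=(1-\epsilon)\tilde\P+\epsilon\Q$ and $d_0=\inf_\theta\MMD(\tilde\P,\P_\theta)$, and suppose $d_0+\epsilon>0$. Let $\bar\Rk$ be the right-hand side of \eqref{eq:RB}, with $\Gamma$ from Theorem~\ref{thm:upper} or, for the Gaussian kernel, from Theorem~\ref{thm:gauss}. For $2\le B\le\infty$,
\[
\E\,\MMD(\tilde\P,\bar\P_B)\le d_0+4\epsilon+\frac{\bar\Rk}{2(d_0+2\epsilon)}.
\]
\end{corollary}

Corollary~5 of \citet{DKDB22} has the same first two terms, followed by a remainder of order $n^{-1/2}$. For the Gaussian kernel, exact optimisation and fixed $d$, $\alpha$, $d_0$ and $\epsilon$, the remainder above is $O(1/n)$. Taking $\epsilon=0$ gives the corresponding improvement of \eqref{eq:source} for the predictive of any model with $d_0>0$.

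\section{EXAMPLES}\label{sec:examples}

\subsection{Gaussian Location Model}\label{sec:location}

In this subsection $k(x,y)=e^{-\|x-y\|^2/2}$ and $\P_\theta=\mathcal N(\theta,I_d/d)$ on $\R^d$. After rescaling, this is the unit-covariance location model with length scale $\sqrt d$. We take $\eta=0$ and $\F=\delta_0$, and $\alpha\ge0$ is arbitrary.

The first example is the classical two-point obstruction to selection. We include it to show that $B\ge2$ is necessary in the theorems above.

\begin{proposition}\label{prop:one}
For $d=1$ and $\Theta=\{-\frac12,\frac12\}$, there is a $\Ps$ with $\Rk_1\ge1/(40\sqrt n)$.
\end{proposition}

The second example defeats any number of draws and yields the lower bounds in Theorems~\ref{thm:sharp} and~\ref{thm:gauss}.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(i)] Let $K,\ell\ge1$ be integers with $K\ell2^\ell\le n$, let $d>2^{\ell+1}K$, and let $\rho\in(0,1]$. There are $\Theta\subset\R^d$ and $\Ps$ such that, for all $1\le B\le\infty$,
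\[
\log|\Theta|\le3K\ell,\qquad\omega\le\rho\sqrt{6K\ell},\qquad\Rk_B\ge\frac{\rho\,\ell\sqrt K}{60n}.
\]
\item[(ii)] For every $d\ge1$ there are $\Theta\subset\R^d$ and $\Ps$ with $|\Theta|=2$, $\omega\le1$ and $\Rk_B\ge1/(10n)$ for all $1\le B\le\infty$.
\end{enumerate}
\end{proposition}

In (i), the truth has many atoms of small probability. The model contains one optimal parameter and, for each set of $K$ atoms, a competitor that fits those atoms worse and the remaining atoms marginally better. With probability at least $1/3$ the sample misses $K$ atoms, and some competitor then beats the optimum under every reweighting. Dirichlet weights never delete an observation, so all iterations see the same missing atoms and almost all of them choose the same competitor. The posterior is therefore inaccurate without being diffuse. The proof uses only the strict positivity of the weights on the observations.

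\subsection{Simulator-based Models}

\paragraph{G-and-k and toggle-switch models}
Both simulators studied by \citet{DKDB22} produce one-dimensional data. The first is fitted with a Gaussian kernel, so Theorem~\ref{thm:gauss} applies. The second is fitted with a sum of eleven Gaussian kernels, which we may normalise to an average. Dividing the functions $a_r$ in \eqref{eq:kappa} by $I$ shows that $\kappa(I^{-1}\sum_{i\le I}k_i)\le\sum_{i\le I}\kappa(k_i)$, and each summand is at most $210$ by Lemma~\ref{lem:kappa}. In both cases $\Rk_B\le C(1+\alpha)/n+11\eta$ for all $B\ge2$ and all $\Ps$. No property of either simulator has to be checked.

\paragraph{Lipschitz simulators}
Let $\X$ and $k$ be arbitrary. Suppose $\Theta$ lies in a ball of radius $R$ in $\R^p$ and $\MMD(\P_\theta,\P_{\theta'})\le L\|\theta-\theta'\|$. The Sudakov--Fernique inequality gives $\omega\le LR\sqrt p$. For $\eta=0$, $\alpha\le1$ and $B\ge2$ we obtain $\Rk_B\le C(1+LR\sqrt p)\sqrt{\log n}/n$, without curvature of the objective or uniqueness of its minimiser.

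\section{CONCLUSION}

For a single draw, the $n^{-1/2}$ guarantee of the MMD posterior bootstrap cannot be improved in the worst case. For an average of two or more draws it can, and Theorem~\ref{thm:sharp} gives the exact extent of the improvement in terms of cardinality and width. For the Gaussian kernel in fixed dimension the rate is $1/n$ for every model.

Our upper bounds hold in expectation and compare the predictive with the best single element of the model. Because the excess error of a mixture can be negative, they do not imply high-probability bounds. Our lower bounds use models and distributions that depend on $n$. They concern this algorithm, not the estimation problem: the empirical measure, which ignores the model, always has expected squared MMD at most $1/n$. We do not know whether the factor $\log n$ in Theorem~\ref{thm:gauss} can be removed when $d$ grows.

\clearpage
\appendix
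\begin{center}\Large\bf Supplementary Material\end{center}

Appendix~\ref{app:notation} fixes notation. Appendix~\ref{app:proofs} proves the upper bounds and then the lower bounds.

\section{NOTATION}\label{app:notation}

Write $\mu=\mu_{\Ps}$. The vectors $\xi_i=k(x_i,\cdot)-\mu$ are i.i.d.\ and centred, with $\|\xi_i\|\le2$ and $\E\|\xi_i\|^2\le1$. The sums $S$ and $Z$ are those of Section~\ref{sec:method}. Set
\[
c_\theta=\frac n2\Big(\MMD^2(\Ps,\P_\theta)-\inf_{\theta'}\MMD^2(\Ps,\P_{\theta'})\Big)\ge0.
\]
For any family $u=(u_\theta)_{\theta\in\Theta}$ in the unit ball of $\Hk$, define
\[
\Psi_u(z)=\sup_{\theta}\{\langle z,u_\theta\rangle-c_\theta\},\qquad
\Delta(u)=\E\Psi_u\big(\tfrac{11}{10}S\big)-\E\Psi_u(Z).
\]
The function $\Psi_u$ is convex and $1$-Lipschitz, and $\Psi_u(0)=0$. We write $\omega(u)$ for the Gaussian width of $u$, and $m=(m_\theta)_{\theta\in\Theta}$. We use the standard bound that $N$ vectors in a ball of radius $\rho$, and any subset of their convex hull, have width at most $\rho\sqrt{2\log N}$.

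\section{PROOFS}\label{app:proofs}

\subsection{Reduction to a Convex Comparison}

\begin{lemma}\label{lem:reduction}
Inequalities \eqref{eq:R1} and \eqref{eq:RB} hold with any $\Gamma\ge\Delta(m)$.
\end{lemma}

\begin{proof}
By the aggregation property of the Dirichlet distribution, we may write
\[
\P=(1-\zeta)\sum_{i=1}^nv_i\delta_{x_i}+\zeta\Q',\qquad v_i=\frac{W_i}{\sum_jW_j},
\]
where $\Q'$ is a random probability measure and $\zeta\in[0,1]$ has mean $\alpha/(n+\alpha)$. Put $Y=n(\mu_\P-\mu)$ and $Y_0=\sum_iv_i\xi_i$. Then $\|Y-nY_0\|\le2n\zeta$ and $Z-nY_0=(\sum_iW_i-n)Y_0$. Since $\E\|Y_0\|^2\le n\E v_1^2=2/(n+1)$, Cauchy--Schwarz gives
\[
\E\|Y-Z\|\le2\alpha+\sqrt{2n/(n+1)}\le2(1+\alpha).
\]

Let $\hat m$ and $\hat c$ be the values of $m_\theta$ and $c_\theta$ at $\theta=\theta^\ast(\P)$, so that $\E\hat c=n\Rk_1/2$. Up to a term that does not depend on $\theta$, the quantity $\frac n2\MMD^2(\P,\P_\theta)$ equals $c_\theta-\langle Y,m_\theta\rangle$. Standing Assumption~\ref{sa:opt} therefore gives $\langle Y,\hat m\rangle-\hat c\ge\Psi_m(Y)-n\eta/2$. Replace $Y$ by $Z$ on both sides and take expectations. With $\delta=4(1+\alpha)+n\eta/2$,
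\begin{equation}\label{eq:red1}
\E\langle S,\hat m\rangle+\E\langle Z-S,\hat m\rangle-\E\hat c\ge\E\Psi_m(Z)-\delta.
\end{equation}
On the other hand, the definitions of $\Psi_m$ and $\Delta(m)$ give
\begin{equation}\label{eq:red2}
\tfrac{11}{10}\E\langle S,\hat m\rangle-\E\hat c\le\E\Psi_m\big(\tfrac{11}{10}S\big)\le\E\Psi_m(Z)+\Gamma.
\end{equation}
Subtract $10$ times \eqref{eq:red2} from $11$ times \eqref{eq:red1}. As $\E\Psi_m(Z)\ge\Psi_m(0)=0$ by Jensen's inequality,
\[
\E\hat c\le11\,\E\langle Z-S,\hat m\rangle+11\delta+10\Gamma.
\]
The vector $Z-S=\sum_i(W_i-1)\xi_i$ is centred given the data, and $\E\|Z-S\|^2\le n$. Hence
\[
\E\langle Z-S,\hat m\rangle=\E\big\langle Z-S,\ \hat m-\E[\hat m\mid x_{1:n}]\big\rangle\le\sqrt{nV}.
\]
Multiplying by $2/n$ proves \eqref{eq:R1}. For $B\ge2$, \eqref{eq:ambiguity} gives $\Rk_B\le\Rk_1-V/2$. Since $22\sqrt{V/n}-V/2\le242/n$, this proves \eqref{eq:RB}.
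\end{proof}

\subsection{Replacing the Weights One at a Time}\label{app:swap}

In this subsection $|\Theta|=N<\infty$. Let $X_i=(\langle\xi_i,u_\theta\rangle)_\theta\in[-2,2]^\Theta$, and for $\beta>0$ define the soft maximum
\[
f(z)=\frac1\beta\log\sum_\theta e^{\beta(z_\theta-c_\theta)},\qquad z\in\R^\Theta.
\]
It is smooth and convex, its gradient is a probability vector, and its Hessian is bounded. It exceeds $\max_\theta(z_\theta-c_\theta)$ by an amount in $[0,\beta^{-1}\log N]$.

Let $D_{1:n}$ be i.i.d., equal to $6/5$ with probability $11/12$ and to $0$ otherwise. Then $\E D_i=11/10$ and $\Var D_i=0.11$. For $t\ge0$,
\[
\chi(t):=\E(D_i-t)_+=\tfrac{11}{12}\big(\tfrac65-t\big)_+,\qquad\E(W_i-t)_+=e^{-t}.
\]
Let $\Xi$ be a centred integrable random vector in $\R^\Theta$, to be chosen later. The variables $x_{1:n}$, $W_{1:n}$, $D_{1:n}$ and $\Xi$ are independent. Define
\[
H_j=\Xi+\sum_{i<j}D_iX_i+\sum_{i>j}W_iX_i,\qquad
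Q_j(t)=X_j^\top\nabla^2f(H_j+tX_j)X_j\ge0,\qquad h_j(t)=\E Q_j(t).
\]

\begin{lemma}\label{lem:swap}
$\displaystyle\Delta(u)\le\frac{\log N}\beta+\E\max_\theta\Xi_\theta+\sum_{j=1}^n\int_0^\infty\big(\chi(t)-e^{-t}\big)h_j(t)\,dt.$
\end{lemma}

\begin{proof}
Jensen's inequality, applied conditionally on the data, gives $\E\Psi_u(\frac{11}{10}S)\le\E f(\Xi+\sum_iD_iX_i)$. Also,
\[
\E f\Big(\Xi+\sum_iW_iX_i\Big)\le\E\Psi_u(Z)+\frac{\log N}\beta+\E\max_\theta\Xi_\theta.
\]
The difference between these two expectations of $f$ telescopes to $\sum_j\E[f(H_j+D_jX_j)-f(H_j+W_jX_j)]$. For $A\in\{D_j,W_j\}$, Taylor's formula gives
\[
f(H_j+AX_j)=f(H_j)+A\,X_j^\top\nabla f(H_j)+\int_0^\infty(A-t)_+Q_j(t)\,dt.
\]
The variables $A$, $X_j$ and $H_j$ are independent and $X_j$ is centred, so the linear term has mean zero. Taking expectations completes the proof.
\end{proof}

The integrals in Lemma~\ref{lem:swap} are non-positive if $h_j$ does not decrease too quickly. The next lemma makes this precise, and allows part of $h_j$ to be set aside.

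\begin{lemma}\label{lem:slow}
Let $h,h^\circ\ge0$ be bounded measurable functions with $h^\circ(t)\le e^{1/10}h(s)$ whenever $0\le t\le s\le t+1$. Then $\int_0^\infty\chi(t)h^\circ(t)\,dt\le\int_0^\infty e^{-s}h(s)\,ds$.
\end{lemma}

\begin{proof}
For $t\le6/5$, the point $s=5t/3$ lies in $[t,t+1]$. Changing variables and using $(2-s)_+\le e^{1-s}$,
\[
\int_0^\infty\chi(t)h^\circ(t)\,dt\le e^{1/10}\cdot\frac{11}{12}\cdot\frac9{25}\int_0^\infty(2-s)_+h(s)\,ds\le0.33\,e^{11/10}\int_0^\infty e^{-s}h(s)\,ds.
\]
Finally, $0.33\,e^{11/10}<0.992$.
\end{proof}

\subsection{Theorem~\ref{thm:upper}}

The theorem follows from Lemma~\ref{lem:reduction} and the following bounds.

\begin{lemma}\label{lem:gap}
For every family $u$ in the unit ball of $\Hk$,
\[
\text{(a) }\Delta(u)\le2\sqrt n,\qquad\text{(b) }\Delta(u)\le40\log|\Theta|,\qquad\text{(c) }\Delta(u)\le65\varphi_n(\omega(u)).
\]
In addition, (d) $\Delta(m)\le20\kappa(k)+10$.
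\end{lemma}

\begin{proof}
Part (a) holds because $\E\Psi_u(Z)\ge0$ and $\E\Psi_u(\frac{11}{10}S)\le\frac{11}{10}\E\|S\|\le\frac{11}{10}\sqrt n$.

For the other parts we may assume that $\Theta$ is finite. Indeed, by separability the supremum defining $\Psi_u$ can be taken over a fixed countable subset of $\Theta$. The maxima over its first $N$ elements, with the same $c_\theta$, increase to $\Psi_u$. Both expectations in $\Delta(u)$ then converge by monotone convergence, and Appendix~\ref{app:swap} applies to arbitrary real $c_\theta$.

\medskip\noindent\emph{(b) No added noise.}
Take $\Xi=0$ and $\beta=1/40$. Under the probability vector $\nabla f(H_j+tX_j)$, the coordinates of $X_j$ have variance $Q_j(t)/\beta$ and third central moment $Q_j'(t)/\beta^2$. These coordinates lie in $[-2,2]$, so $|Q_j'|\le4\beta Q_j=Q_j/10$. Hence $h_j(t)\le e^{1/10}h_j(s)$ for $|s-t|\le1$. Lemma~\ref{lem:slow} with $h^\circ=h=h_j$ shows that each integral in Lemma~\ref{lem:swap} is non-positive.

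\medskip\noindent\emph{(c) Gaussian noise.}
Write $\omega=\omega(u)$. If $\omega=0$, all $u_\theta$ coincide and $\Delta(u)=0$. Otherwise put $L=\log(e+n/\omega^2)$ and $\sigma^2=3200L$. Projecting the $\xi_i$ onto the span of the $u_\theta$ preserves the $X_i$ and the bounds on $\|\xi_i\|$, so we may work in this finite-dimensional space. Let $g$ be a standard Gaussian vector in it, and take $\Xi_\theta=\sigma\langle g,u_\theta\rangle$. Then $\E\max_\theta\Xi_\theta=\sigma\omega$.

Let $\mathcal B_j$ be the event $\{\langle g,\xi_j\rangle<-\sigma/20\}$, and let $h_j^\circ(t)=\E[Q_j(t)\one_{\mathcal B_j^c}]$. Passing from $Q_j(t)$ to $Q_j(t+v)$ amounts to shifting $g$ by $v\xi_j/\sigma$. For $0\le v\le1$, a Gaussian change of variables therefore gives
\[
h_j(t+v)=\E\Big[Q_j(t)\exp\Big(\frac{v\langle g,\xi_j\rangle}\sigma-\frac{v^2\|\xi_j\|^2}{2\sigma^2}\Big)\Big]\ge e^{-1/20-2/\sigma^2}h_j^\circ(t)\ge e^{-1/10}h_j^\circ(t).
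\]
By Lemma~\ref{lem:slow} and the bound $\chi\le\frac{11}{10}\one_{[0,6/5]}$, the $j$th integral in Lemma~\ref{lem:swap} is at most
\[
\varepsilon_j:=\frac{11}{10}\int_0^{6/5}\E[Q_j(t)\one_{\mathcal B_j}]\,dt
=\frac{11}{10}\,\E\Big[\one_{\mathcal B_j}X_j^\top\big(\nabla f(H_j+\tfrac65X_j)-\nabla f(H_j)\big)\Big].
\]

For any function $\Phi$ we have $\E[(D_j-\frac{11}{10})\Phi(D_j)]=\frac{11}{120}(\Phi(\frac65)-\Phi(0))$. It follows that
\[
\varepsilon_j=12\,\E\big\langle(D_j-\tfrac{11}{10})\one_{\mathcal B_j}\xi_j,\ U_j\big\rangle,\qquad
U_j=\sum_\theta\big[\nabla f(H_j+D_jX_j)\big]_\theta\,u_\theta.
\]
The vector $U_j$ has norm at most one, and it is a symmetric function of the i.i.d.\ pairs $(D_i,\xi_i)$, $i\le j$. We may therefore replace the first argument of the inner product by its average over $i\le j$. The terms of this average are orthogonal in $L^2$, so
\[
\varepsilon_j\le12\,\E\Big\|\frac1j\sum_{i\le j}(D_i-\tfrac{11}{10})\one_{\mathcal B_i}\xi_i\Big\|
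\le12\sqrt{\frac{0.11}j\,\E\big[\one_{\mathcal B_1}\|\xi_1\|^2\big]}.
\]
Since $\|\xi_1\|\le2$, the Gaussian tail bound gives $\Pr(\mathcal B_1\mid\xi_1)\le e^{-\sigma^2/3200}\le\omega^2/n$. Thus $\varepsilon_j\le4\omega/\sqrt{jn}$ and $\sum_j\varepsilon_j\le8\omega$, for every $\beta$. Letting $\beta\to\infty$ in Lemma~\ref{lem:swap} yields $\Delta(u)\le(\sigma+8)\omega\le65\,\omega\sqrt L$.

\medskip\noindent\emph{(d) One-sided exponential noise.}
Take a factorisation \eqref{eq:kappa}; if none exists there is nothing to prove. Define the vectors $\mathbf b_r=(\int b_r\,d\P_\theta)_\theta$ and $\bar{\mathbf b}=(\langle\mu,m_\theta\rangle)_\theta$. Coordinatewise, $\mathbf b_r\ge0$, $\sum_r\mathbf b_r\le\kappa$ and $0\le\bar{\mathbf b}\le1$. Moreover,
\[
X_j=\sum_ra_r(x_j)\mathbf b_r-\bar{\mathbf b}.
\]
Let the $E_r$ be standard exponential variables and let $\Lambda$ have density $e^{-|z|}/2$, all independent. Take
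\[
\Xi=20\Big(\sum_r(1-E_r)\mathbf b_r+\Lambda\bar{\mathbf b}\Big).
\]
The series converges absolutely, almost surely and in $L^1$. The vector $\Xi$ is centred, and $\E\max_\theta\Xi_\theta\le20(\kappa+\E\Lambda_+)=20\kappa+10$.

Fix $v\in[0,1]$ and condition on all variables other than $(E_r)$ and $\Lambda$. Adding $vX_j$ to $\Xi$ replaces $\Lambda$ by $\Lambda-v/20$ and each $E_r$ by $E_r-v_r$, where $v_r=va_r(x_j)/20$. The event $\{E_r\ge v_r\text{ for all }r\}$ has probability $e^{-\sum_rv_r}\ge e^{-1/20}$. Given this event, the $E_r-v_r$ are again independent standard exponential variables. Also, the density of $\Lambda-v/20$ is at least $e^{-1/20}$ times that of $\Lambda$. The conditional law of $\Xi+vX_j$ thus dominates $e^{-1/10}$ times the law of $\Xi$.

As the Hessian of $f$ is positive semidefinite, it follows that $h_j(t+v)\ge e^{-1/10}h_j(t)$. By Lemma~\ref{lem:slow}, each integral in Lemma~\ref{lem:swap} is non-positive. Let $\beta\to\infty$ and take the infimum over factorisations.
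\end{proof}

\subsection{Upper Bounds for the Gaussian Kernel}

By rescaling the data we may take $l=1$. We will use
\begin{equation}\label{eq:lip}
\|k(x,\cdot)-k(y,\cdot)\|^2=2-2e^{-\|x-y\|^2/2}\le\|x-y\|^2.
\end{equation}

\begin{lemma}\label{lem:kappa}
The Gaussian kernel on $\R^d$ satisfies $\kappa(k)\le210^d$.
\end{lemma}

\begin{proof}
Factorisations of the form \eqref{eq:kappa} can be multiplied across coordinates, so it suffices to treat $d=1$. For $q\in\mathbb Z$ put $t_{q,+}(x)=x-q$ and $t_{q,-}(x)=q+1-x$. Let $I_{q,+}=[q+\frac12,\infty)$ and $I_{q,-}=(-\infty,q+\frac12)$. For $s\in\{+,-\}$ and integers $r\ge0$, writing $t=t_{q,s}$, define
\[
a_{q,s,r}(x)=\frac14\one_{[q,q+1)}(x)\,e^{-t(x)^2/2}\Big(\frac{t(x)}2\Big)^r,\qquad
b_{q,s,r}(y)=4\,\one_{I_{q,s}}(y)\,e^{-t(y)^2/2}\frac{(2t(y))^r}{r!}.
\]
On the supports of the indicators we have $t(x)\in[0,1]$ and $t(y)\ge\frac12$, so both functions are non-negative. For given $x$ and $y$, exactly one pair $(q,s)$ contributes to $\sum a_{q,s,r}(x)b_{q,s,r}(y)$. Its sum over $r$ is $e^{-(t(x)-t(y))^2/2}=k(x,y)$. Next, $\sum a_{q,s,r}(x)\le2\cdot\frac14\sum_r2^{-r}=1$. Finally,
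\[
\sum_{q,s,r}b_{q,s,r}(y)\le4e^2\sum_s\sum_{q\in\mathbb Z}e^{-(t_{q,s}(y)-2)^2/2}\le8e^2\big(1+\sqrt{2\pi}\big)<210.
\]
Here we bounded the sum of a unimodal function over a unit lattice by its maximum plus its integral.
\end{proof}

The width of a model on $\R^d$ can be infinite. The next proof discards the region where $\Ps$ has little mass and then applies Lemma~\ref{lem:gap}(c).

\begin{lemma}\label{lem:local}
For the Gaussian kernel on $\R^d$, every model and every $\Ps$ satisfy $\Delta(m)\le C\sqrt d\log n$.
\end{lemma}

\begin{proof}
Let $r=\sqrt{2\log n}$, so that $k(x,y)\le1/n$ when $\|x-y\|\ge r$. Write $\mathsf B(y,r)$ for the closed ball. Call $y$ \emph{heavy} if $\Ps(\mathsf B(y,3r))>n^{-3}$, and \emph{light} otherwise.

A set of heavy points with pairwise distances greater than $6r$ has fewer than $n^3$ elements, because the corresponding balls are disjoint. The heavy points are therefore covered by $n^3$ balls of radius $6r$. By the volume bound, they have a $(1/n)$-net $\mathcal N$ with $|\mathcal N|\le n^3(1+12rn)^d$. Let $\pi(y)$ be the first nearest point of $\mathcal N$ to a heavy $y$, and set
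\[
u_\theta=\int_{\{y\text{ heavy}\}}k(\pi(y),\cdot)\,\P_\theta(dy).
\]
These vectors lie in the convex hull of $0$ and $|\mathcal N|$ unit vectors, so $\omega(u)\le C\sqrt{d\log n}$. Lemma~\ref{lem:gap}(c) gives $\Delta(u)\le C\sqrt d\log n$. By \eqref{eq:lip}, every $z\in\Hk$ satisfies
\begin{equation}\label{eq:approx}
|\Psi_m(z)-\Psi_u(z)|\le\frac{\|z\|}n+\sup_{y\text{ light}}|z(y)|.
\end{equation}

Let $\mathcal E$ be the event that, for some $i\ne j$, the ball $\mathsf B(x_i,2r)$ contains $x_j$ and has $\Ps$-mass at most $n^{-3}$. A union bound gives $\Pr(\mathcal E)\le1/n$. Outside $\mathcal E$, each light point has at most one observation within distance $r$. Every light $y$ also satisfies $0\le\mu(y)\le n^{-1}+n^{-3}\le2/n$.

Now let $z=\sum_iA_i\xi_i$, where the $A_i\ge0$ are identically distributed and independent of the data. Then $z(y)$ is the difference of the non-negative numbers $\sum_iA_ik(x_i,y)$ and $\mu(y)\sum_iA_i$. Consequently,
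\[
\sup_{y\text{ light}}|z(y)|\le\max_iA_i+\Big(\frac2n+\one_{\mathcal E}\Big)\sum_iA_i.
\]
Since $\|z\|\le2\sum_iA_i$, the expectation of \eqref{eq:approx} is at most $\E\max_iA_i+5\E A_1$. This equals $6.6$ for $A_i=11/10$, and is at most $6+\log n$ for $A_i=W_i$. Hence $\Delta(m)\le\Delta(u)+13+\log n$.
\end{proof}

\subsection{Corollary~\ref{cor:huber}}

\begin{proof}
We have $\MMD(\tilde\P,\Ps)\le2\epsilon$, and so $\inf_\theta\MMD(\Ps,\P_\theta)\le d_0+2\epsilon$. The triangle inequality, Jensen's inequality and \eqref{eq:RB} give
\[
\E\,\MMD(\tilde\P,\bar\P_B)\le2\epsilon+\sqrt{(d_0+2\epsilon)^2+\bar\Rk}.
\]
It remains to use $\sqrt{a^2+b}\le a+b/(2a)$ for $a>0$.
\end{proof}

\subsection{Propositions~\ref{prop:one} and~\ref{prop:lower}}

In the setting of Section~\ref{sec:location}, put $\nu=1+1/d\in(1,2]$. Gaussian convolution gives
\begin{equation}\label{eq:embed}
m_\theta(x)=\nu^{-d/2}e^{-\|x-\theta\|^2/(2\nu)},\qquad\nu^{-d/2}\ge e^{-1/2}.
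\end{equation}
By translation invariance, $\|m_\theta\|$ does not depend on $\theta$. For every $\P$ we therefore have
\begin{equation}\label{eq:diff}
\MMD^2(\P,\P_{\theta'})-\MMD^2(\P,\P_\theta)=2\int(m_\theta-m_{\theta'})\,d\P.
\end{equation}
By \eqref{eq:lip}, $\|m_\theta-m_0\|\le\|\theta\|$. A parameter set in the centred ball of radius $\rho$ thus has $\omega\le\rho\sqrt{2\log|\Theta|}$. With $e_1,\dots,e_d$ the standard basis, we also record that
\[
\gamma_0:=m_{e_1/2}(e_1)-m_{-e_1/2}(e_1)\ge e^{-5/8}(1-e^{-1/2})>\tfrac15.
\]

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $s=1/(4\sqrt n)$, and consider the two distributions $\frac{1\pm s}2\delta_1+\frac{1\mp s}2\delta_{-1}$. By \eqref{eq:diff}, they have different optimal parameters, and the wrong parameter has excess squared MMD $2\gamma_0s$. The Kullback--Leibler divergence between their $n$-fold products is $ns\log\frac{1+s}{1-s}\le3ns^2=3/16$. By Pinsker's inequality, the total variation distance is less than $1/2$. Under one of the two distributions, any randomised selection is therefore wrong with probability at least $1/4$. This gives $\Rk_1\ge\gamma_0s/2\ge1/(40\sqrt n)$.
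\end{proof}

Both parts of Proposition~\ref{prop:lower} rest on the following lemma.

\begin{lemma}\label{lem:collapse}
Let $\Ps$ be concentrated on a finite set $\mathcal S\ni0$, and let $\theta_0,\dots,\theta_M$ have the same norm $\rho>0$. Suppose there are $\gamma,q>0$ and sets $A_1,\dots,A_M\subset\mathcal S\setminus\{0\}$ such that, for every $i\ge1$,
\[
\Ps(A_i)=q,\qquad m_{\theta_0}-m_{\theta_i}=\gamma\text{ on }A_i,\qquad x^\top\theta_0=x^\top\theta_i=0\text{ for }x\in\mathcal S\setminus A_i.
\]
Let $\Theta_\tau=\{(1-i\tau)\theta_i:0\le i\le M\}$. As $\tau\downarrow0$, uniformly in $1\le B\le\infty$,
\[
\Rk_B\longrightarrow2\gamma q\,\Pr(\text{some }A_i\text{ contains no observation}).
\]
\end{lemma}

\begin{proof}
Call $i\ge1$ \emph{missed} if $A_i$ contains no observation. Let $I$ be the largest missed index, with $I=0$ if there is none. Note that $I$ depends on the data alone.

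Fix a realisation of the data and of $\P$. Almost surely, $\P$ gives positive mass to each observation, and all remaining mass is at $0$. By \eqref{eq:embed}, $m_{\theta_0}-m_{\theta_i}=\gamma\one_{A_i}$ on $\mathcal S$. By \eqref{eq:diff}, the objective at $\theta_i$ exceeds that at $\theta_0$ by $2\gamma\P(A_i)$. If $i\ge1$ is not missed this is positive, so by continuity index $i$ is not selected once $\tau$ is small. If $I=0$, index $0$ is therefore selected.

If $I\ge1$, then $\theta_i$ is orthogonal to the support of $\P$ for $i=0$ and for each missed $i$. For these indices,
\[
\int m_{(1-i\tau)\theta_i}\,d\P=\nu^{-d/2}e^{-(1-i\tau)^2\rho^2/(2\nu)}\int e^{-\|x\|^2/(2\nu)}\,\P(dx),
\]
which is strictly increasing in $i$ when $\tau<1/M$. In both cases the unique minimiser is $(1-I\tau)\theta_I$ for all sufficiently small $\tau$.

By convexity of the norm and dominated convergence,
\[
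\sup_B\E\|\mu_{\bar\P_B}-m_{\theta_I}\|\le\E\|m_{\theta^\ast(\P)}-m_{\theta_I}\|\longrightarrow0.
\]
By \eqref{eq:diff}, $\MMD^2(\Ps,\P_{\theta_i})=\MMD^2(\Ps,\P_{\theta_0})+2\gamma q$ for $i\ge1$. In particular, $\theta_0$ is the best element of $\Theta_\tau$ for small $\tau$. All embeddings lie in the unit ball, so the stated limit follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) Let $J=2^{\ell+1}K<d$ and $p=\ell/(2n)$. Then $Jp\le1$, and in particular $p\le1/4$. Set
\[
\Ps=(1-Jp)\delta_0+p\sum_{j=1}^J\delta_{e_j},\qquad\theta_0=\rho e_{J+1},\qquad\theta_i=-\frac\rho{\sqrt K}\sum_{x\in A_i}x,
\]
where $A_1,\dots,A_M$ are all the $K$-element subsets of $\{e_1,\dots,e_J\}$. Lemma~\ref{lem:collapse} applies with $\mathcal S=\{0,e_1,\dots,e_J\}$, $q=Kp$ and
\[
\gamma=\nu^{-d/2}e^{-(1+\rho^2)/(2\nu)}\big(1-e^{-\rho/(\nu\sqrt K)}\big)\ge\frac{e^{-3/2}\rho}{4\sqrt K}\ge\frac\rho{18\sqrt K}.
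\]
Here we used $1-e^{-x}\ge x/2$ on $[0,1]$. The model has $\binom JK+1\le(eJ/K)^K$ elements. Hence $\log|\Theta_\tau|\le K(1+(\ell+1)\log2)\le3K\ell$ and $\omega\le\rho\sqrt{6K\ell}$.

Let $G$ be the number of points among $e_1,\dots,e_J$ that are not observed. Since $1-p\ge4^{-p}$ for $p\le1/2$, we have $\E G\ge J2^{-\ell}=2K$. The indicators that make up $G$ are negatively correlated, because $(1-2p)^n\le(1-p)^{2n}$. Thus $\Var G\le\E G$, and Cantelli's inequality gives
\[
\Pr(G\ge K)\ge\Pr(G\ge\E G/2)\ge\frac{\E G}{\E G+4}\ge\frac13.
\]
When $G\ge K$, some $A_i$ contains no observation. The limit in Lemma~\ref{lem:collapse} is therefore at least $2\gamma Kp/3\ge\rho\ell\sqrt K/(54n)$. Taking $\tau$ small enough proves (i).

(ii) Let $q=1/(2n)$ and $\Ps=(1-q)\delta_0+q\delta_{e_1}$. Apply Lemma~\ref{lem:collapse} with $\theta_0=e_1/2$, $\theta_1=-e_1/2$, $A_1=\{e_1\}$ and $\gamma=\gamma_0$. The limit is $2\gamma_0q(1-q)^n\ge\gamma_0/(2n)>1/(10n)$. The width is at most $\frac12\sqrt{2\log2}<1$.
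\end{proof}

\subsection{Theorems~\ref{thm:sharp} and~\ref{thm:gauss}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds follow from \eqref{eq:RB}, the monotonicity of $\varphi_n$ and the inequality $\omega\le\sqrt{2\log|\Theta|}$. The additive constant is absorbed because both minima are at least $\log2$. For the lower bounds we use Proposition~\ref{prop:lower} with $d=2n+1$. This dimension is admissible, since $K\ell2^\ell\le n$ implies $2^{\ell+1}K\le2n$.

For \eqref{eq:sharpN}, let $h=\min\{\frac13\log N,\frac n2\}$. If $h<1$, then $\log N<3$ and part (ii) of the proposition suffices. Otherwise take
\[
\ell=\big\lfloor\min\{h,\log_2(n/h)\}\big\rfloor\ge1,\qquad K=\lfloor h/\ell\rfloor\ge1,\qquad\rho=1.
\]
Then $h/2\le K\ell\le h$ and $2^\ell\le n/h$. Part (i) gives a model with $|\Theta|\le N$ and
\[
60n\,\Rk_B\ge\sqrt{\ell\cdot K\ell}\ge\tfrac12\sqrt{h\min\{h,\log_2(n/h)\}}.
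\]
If $h=n/2$, the right-hand side is $\frac12\sqrt{n/2}$. If $h=\frac13\log N$, then $x=n/h\ge2$ satisfies $e+x/3\le x^2$, so $\log_2(n/h)\ge\frac12\log(e+n/\log N)$. In either case we obtain the required order.

For \eqref{eq:sharpw}, part (ii) suffices when $n<4$. Otherwise let $h=\min\{\bar\omega^2,n/4\}\ge1$ and take
\[
\ell=\big\lfloor\tfrac12\log_2(n/h)\big\rfloor\ge1,\qquad K=\lceil h/\ell\rceil,\qquad\rho=\sqrt{h/(6K\ell)}\le1.
\]
Then $K\ell\le h+\ell\le h2^\ell$, so $K\ell2^\ell\le h4^\ell\le n$. Part (i) gives a model with $\omega\le\sqrt h\le\bar\omega$ and
\[
60n\,\Rk_B\ge\sqrt{h\ell/6}\ge\sqrt{h\log_2(n/h)/24}.
\]
This is at least $c\sqrt n$ if $h=n/4$, and at least $c\,\varphi_n(\bar\omega)$ if $h=\bar\omega^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Lemmas~\ref{lem:gap}, \ref{lem:kappa} and~\ref{lem:local} give $\Delta(m)\le C\min\{210^d,\sqrt d\log n,\sqrt n\}$. The upper bounds then follow from Lemma~\ref{lem:reduction}. For the lower bound, rescale to $l=1$. If $d\le4$, use Proposition~\ref{prop:lower}(ii). If $d\ge5$, use Proposition~\ref{prop:lower}(i) with $\ell=\rho=1$ and $K=\min\{\lfloor(d-1)/4\rfloor,\lfloor n/2\rfloor\}$.
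\end{proof}

\end{document}
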